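\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts,cite,url}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:\,}\,}{{\mbox{\,$\blacksquare$}\par\medskip}}

\DeclareMathOperator{\tr}{tr}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\allowdisplaybreaks

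\title{Quantum $X$-Secure $T$-Colluding Private Information Retrieval with Black-Box Byzantine Servers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider zero-error quantum private information retrieval (QPIR) from $N$ entangled servers with $X$-secure storage and $T$-private queries, where $B$ servers are \emph{black-box} Byzantine: they run their prescribed encoders, but on storage and queries of their own choice. We show that such servers can be strictly less harmful than servers that tamper with their qudits. We design a nonlinear scheme, based on Behrend's sphere argument, that drops half of the parity checks over the air when $N\geq 3B-1$. We prove a converse for sub-unital encoders, which include all reversible encoders. For $X+T=o(N)$ and $B/N\to\beta\in(0,1/3]$, the two bounds meet at $(1-2\beta)/(1-\beta)$. At $\beta=1/3$, this value is optimal for arbitrary encoders. In the same limit, the capacity is only $1-2\beta$ without entanglement, with linear $N$-sum box schemes, or against arbitrary quantum operations. For encoders that form a group, we find the capacity for all $N>X+T+2B$ as the number of messages grows.
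\end{abstract}

\section{Introduction}
In private information retrieval (PIR) \cite{chor}, a user downloads one of $K$ messages from $N$ servers while hiding its index. The best ratio of message size to download size, called the capacity, is found in \cite{c_pir}. When the storage is hidden from any $X$ servers and the index from any $T$ servers, cross-subspace alignment achieves the rate $1-\frac{X+T}{N}$ \cite{csa}. With $B$ Byzantine servers, it achieves $1-\frac{X+T+2B}{N}$ \cite{jafar_byzantine}. For $X=0$, the zero-error capacity is found in \cite{byzantine_tpir}, where it is also shown that servers with merely outdated storage are as harmful as servers that answer arbitrarily. The penalty $2B$ is reduced in \cite{eps_error} by allowing a small error probability and limiting the knowledge of the adversary.

In quantum PIR (QPIR) \cite{qpir,qtpir}, the servers share entanglement and answer with qudits. Many QPIR schemes are built on the $N$-sum box \cite{nsumbox}. Byzantine servers in this setting are studied by Nomeir, Aytekin and Ulukus \cite{source}. With $M=N-X-T-2B$, their three regimes can be summarized by the rate
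\begin{align}\label{old}
R_0=\frac{1}{N}\max\big\{M,\ \min\{2M,\ N-4B\}\big\}.
\end{align}
Lu and Jafar \cite{lu_jafar} independently recover this rate and also handle coded storage and unresponsive servers. Symmetric privacy and eavesdroppers are added in \cite{alliance}. The analysis in \cite{source} first treats Byzantine servers that use the encoder as a black box and falsify its classical inputs. It then shows that the same scheme resists arbitrary single qudit operations. Thus, although \cite{source} observes that quantum Byzantine servers have more capabilities than classical ones, the two kinds lead to the same rate there.

In this paper, we ask whether the extra capabilities change the capacity. We take the whole encoder as the black box, so that a Byzantine server may falsify its storage and its query in any way. For the scheme of \cite{source}, this amounts to choosing arbitrary Pauli operators. The model includes outdated storage. In this model, we improve \eqref{old} whenever $X+T<N/2$. For $X+T=o(N)$ and $B/N\to\beta\leq 1/3$, the rate \eqref{old} tends to the classical value $1-2\beta$, while we achieve $(1-2\beta)/(1-\beta)$ with zero error. Hence, entanglement halves the download overhead caused by these servers. We prove that reversible encoders cannot do better, and that no such gain is possible against arbitrary quantum operations.

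In \cite{source,lu_jafar}, entanglement is used to drop interference before it reaches the user. We use it to drop up to $B$ of the $2B$ parity checks. The resulting ambiguity is removed by one short tag per server, the squared Euclidean norm of its answer. The convexity argument behind this goes back to Behrend \cite{behrend}. It is used for equality testing and error correction in networks in \cite{aes,shangguan_tamo}, and for fixed-distance codes in \cite{yekhanin}. Closest in spirit are polytope codes \cite{polytope,vpec}, which fight adversaries using linear relations over the integers together with types or inner products. We also use share conversion \cite{cdi}, and qudits that only carry entanglement, as in \cite{bdh,yao_jafar}. The new ingredients are a Reed-Solomon subspace on which the norms are decisive (Lemma~\ref{rigid}), and the converse bounds.

\section{Problem Formulation}
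There are $N$ servers and $K$ independent messages $W_1,\ldots,W_K$, each uniform on $\mathbb{F}_q^L$. Logarithms are to the base $q$, and $S(\cdot)$ is the von Neumann entropy. All alphabets and dimensions are finite. Throughout, $X\geq0$, $T\geq 1$, $B\geq1$, and
\begin{align}
H=X+T,\qquad M=N-H-2B\geq 1.
\end{align}
Server $n$ stores $S_n$. The storage $S_{[N]}$ is a possibly random function of the messages, and it satisfies
\begin{align}\label{security}
I(W_{[K]};S_{\cX})=0,\quad |\cX|\leq X.
\end{align}
To retrieve $W_\theta$, the user sends classical queries $Q^{[\theta]}_{[N]}$, which are independent of the messages and the storage. Privacy requires the following equality in distribution,
\begin{align}\label{privacy}
Q^{[\theta]}_{\cT}\sim Q^{[\theta']}_{\cT},\quad \theta,\theta'\in[K],\ |\cT|\leq T.
\end{align}
The servers share a fixed state $\rho$ on systems $\cA^0_1,\ldots,\cA^0_N$. The encoder of server $n$ is a family of quantum channels $\cE_n^{s,\xi}$ from $\cA_n^0$ to the answer system $\cA_n$, one for each storage value $s$ and query value $\xi$. An honest server applies this channel with $(s,\xi)=(S_n,Q_n^{[\theta]})$.

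\begin{definition}[Byzantine servers]
A \emph{black-box} Byzantine server applies $\cE_n^{s,\xi}$ for a pair $(s,\xi)$ of its choice. A \emph{fully quantum} Byzantine server may also apply any quantum operation to its answer. In both cases, the choices may be coordinated, and may depend on $\theta$ and on all messages, storage and queries.
\end{definition}

The user measures $\cA_{[N]}$ and must output $W_\theta$ with probability one whenever at most $B$ servers are Byzantine. Let $d(\cJ)=\log\dim\cA_{\cJ}$ and $D=d([N])$. The rate is $L/D$. As usual, storage and upload are not counted.

\begin{definition}[Classes of encoders]
A scheme is \emph{sub-unital} if $\cE_n^{s,\xi}(I)\leq I$ for all $n,s,\xi$. It is a \emph{group scheme} if, for all $n$ and $\xi$, the channels $\{\cE_n^{s,\xi}\}_s$ are unitary and form a group under composition.
\end{definition}

Unitaries, isometries, projective measurements and their mixtures are sub-unital, while discarding a system is not. Let $\mathsf X(x)\ket{j}=\ket{j+x}$ and $\mathsf Z(z)\ket{j}=e^{2\pi i zj/p}\ket{j}$ be the Pauli operators in prime dimension $p$. A scheme that applies Pauli operators whose arguments are linear in the storage, such as those of \cite{source,lu_jafar}, is a group scheme.

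We write $C$ for the supremum of the rates against black-box servers, over all $q$, $L$ and schemes. We write $C_{\rm su}$, $C_{\rm gr}$ and $C_{\rm sep}$ for the same supremum over sub-unital schemes, group schemes, and schemes with a fully separable $\rho$, respectively. Finally, $C_{\rm Q}$ is the supremum over all schemes that resist fully quantum servers.

\section{Main Results}
\begin{theorem}\label{thm_ach}
Let $b=\min\{B,\lceil (N-B)/2\rceil\}$, so that $b=B$ when $N\geq 3B-1$. For every $K$, schemes with unitary encoders give
\begin{align}\label{ach}
C_{\rm su}\geq \frac{M}{\max\big\{N/2,\ N-\max\{H,b\}\big\}}.
\end{align}
\end{theorem}

\begin{theorem}\label{thm_conv}
For sub-unital schemes,
\begin{align}\label{conv}
C_{\rm su}\leq \frac{M}{\max\big\{N/2,\ M+\min\{B,M\}\big\}}+\frac{2T}{NK}.
\end{align}
For arbitrary encoders and $N\geq 3B$,
\begin{align}\label{conv_all}
C\leq 1-\frac{3B^2}{N(N-B)}.
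\end{align}
\end{theorem}

When $N\geq H+3B$, we have $M+\min\{B,M\}=N-H-B$. The main terms of \eqref{ach} and \eqref{conv} then differ only in that $\max\{H,B\}$ is replaced by $H+B$.

\begin{theorem}\label{thm_group}
For group schemes,
\begin{align}
0\leq C_{\rm gr}-\frac{M}{\max\{N/2,\ N-H\}}\leq\frac{2T}{NK}.
\end{align}
\end{theorem}

\begin{corollary}\label{cor}
Let $N\to\infty$ with $X+T=o(N)$, $B/N\to\beta\in(0,1/3]$, and $K$ arbitrary. Then,
\begin{align}
C_{\rm su}\to\frac{1-2\beta}{1-\beta},\qquad C_{\rm gr},\,C_{\rm sep},\,C_{\rm Q}\to 1-2\beta.
\end{align}
If $\beta=1/3$, then also $C\to 1/2$.
\end{corollary}

\begin{remark}
If $H<N/2$, then \eqref{ach} is at least $\frac{M}{N-H}=1-\frac{2B}{N-H}$, which exceeds \eqref{old}. As an example, let $N=10$, $X=0$, $T=1$ and $B=2$. Then $R_0=1/2$, $C_{\rm gr}\to5/9$ as $K\to\infty$, and $C_{\rm Q}\leq 3/5$ by Lemma~\ref{baseline} below. Theorem~\ref{thm_ach} gives $5/8$.
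\end{remark}

\begin{remark}
The gains require the encoders to be run as prescribed, and we do not improve \eqref{old} against fully quantum servers. Our bounds do not determine $C_{\rm su}$ for general finite $N$, or its limit for $\beta>1/3$. Whether encoders that are not sub-unital do better for $\beta<1/3$ is also left open.
\end{remark}

\section{Achievable Scheme}
For $\cG\subseteq[N]$, define the divided difference
\begin{align}
\partial_{\cG}\varphi=\sum_{n\in\cG}\frac{\varphi(n)}{\prod_{n'\in\cG\setminus\{n\}}(n-n')}.
\end{align}
This is the coefficient of $x^{|\cG|-1}$ in the polynomial that interpolates $\varphi$ on $\cG$. Thus, it vanishes on polynomials of degree at most $|\cG|-2$.

\subsection{Dropping a Subspace Over the Air}
The following is a variant of the $N$-sum box.

\begin{lemma}\label{box}
Let $p>N$ be a prime, let $u_1,\ldots,u_N\in\mathbb{F}_p$ be non-zero, and let $\kappa_1+\kappa_2\leq N$. Define
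\begin{align}
\cK_i=\{(u_nh(n))_{n\in[N]}: h\in\mathbb{F}_p[x],\ \deg h<\kappa_i\}.
\end{align}
There are constants $\lambda_n$ and a pure state of $2N-\kappa_1-\kappa_2$ qudits of dimension $p$ with the following property. If $\mathsf X(x_n)\mathsf Z(\lambda_nz_n)$ is applied to qudit $n$ for each $n\in[N]$, then a measurement of all the qudits returns the cosets $x+\cK_1$ and $z+\cK_2$.
\end{lemma}

\begin{Proof}
Let $\lambda_n=u_n^{-2}\prod_{n'\neq n}(n-n')^{-1}$, and let $\cK'$ be the orthogonal complement of $\cK_2$ under the non-degenerate form $\sum_n\lambda_ny_nz_n$. Since $\partial_{[N]}$ vanishes in degree at most $\kappa_1+\kappa_2-2$, we have $\cK_1\subseteq\cK'$. Choose a linear map $\pi:\cK'\to\mathbb{F}_p^{N-\kappa_1-\kappa_2}$ with kernel $\cK_1$, and take
\begin{align}
\ket{\Psi}=|\cK'|^{-1/2}\sum_{y\in\cK'}\ket{y}\ket{\pi y}.
\end{align}
The overlap of $\ket\Psi$ with the encoded state is zero unless $x\in\cK_1$. For $x\in\cK_1$, it is the average of $\exp(\frac{2\pi i}{p}\sum_n\lambda_ny_nz_n)$ over $y\in\cK'$. This is one if $z\in\cK_2$, and zero otherwise. Pauli operators compose additively up to phases. Hence, two encoded states are equal up to a phase if their cosets agree, and are orthogonal otherwise.
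\end{Proof}

Server $n$ holds qudit $n$. Server $1$ also holds the remaining qudits, which its encoder forwards unchanged. Rotating this role over $N$ repetitions makes all answers the same size, if desired.

\subsection{Storage, Queries and Answers}
Let $q$ be a large prime, let $m$ be even, and let $L=Mm$. Split $W_k$ into $W_{k,1},\ldots,W_{k,M}\in\mathbb{F}_q^m$. Let $W=W_{[K]}$, and let $e_\theta\in\mathbb{F}_q^K$ be the $\theta$th unit vector. Write
\begin{align}
W=\sum_{|\cX|=X}W^{\cX},\qquad e_\theta=\sum_{|\cT|=T}e^{\cT},
\end{align}
where the summands are uniform subject to these sums. Server $n$ stores all $W^{\cX}$ with $n\notin\cX$, and its query consists of all $e^{\cT}$ with $n\notin\cT$. The servers in $\cX$ miss $W^{\cX}$, and those in $\cT$ miss $e^{\cT}$. This gives \eqref{security} and \eqref{privacy}.

Every server outside $\cX\cup\cT$ can compute
\begin{align}
Z_\ell^{\cX,\cT}=\sum_{k=1}^K e_k^{\cT}W^{\cX}_{k,\ell} \bmod q,
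\end{align}
which we regard as an \emph{integer} vector in $\{0,\ldots,q-1\}^m$. For $\ell\in[M]$, let $f_\ell=N+\ell$ and
\begin{align}
\phi_\ell^{\cX,\cT}(x)=\prod_{i\in\cX\cup\cT}\frac{x-i}{f_\ell-i}\prod_{j\in[M]\setminus\{\ell\}}\frac{x-f_j}{f_\ell-f_j}.
\end{align}
Let the positive integer $\Lambda$ clear all denominators, and define
\begin{align}
c(x)=\Lambda\sum_{\cX,\cT,\ell}\phi_\ell^{\cX,\cT}(x)\,Z_\ell^{\cX,\cT}.
\end{align}
This polynomial has coefficients in $\mathbb{Z}^m$, and
\begin{align}\label{cprop}
\deg c<N-2B,\qquad c(f_\ell)/\Lambda\equiv W_{\theta,\ell}\pmod q.
\end{align}
The terms that server $n$ does not know vanish at $x=n$. Thus, it can compute $c(n)$. Let $a_n\in\mathbb{Z}^m$ be the result of this computation on the inputs actually fed to the encoder. For honest servers, $a_n=c(n)$. For all servers, the entries of $a_n$ are at most $\Gamma q$ in absolute value, where $\Gamma$ depends only on $N,X,T,B$.

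In both schemes below, server $n$ feeds the $m$ entries of $a_n$, modulo $p$, into $m/2$ copies of Lemma~\ref{box}.

\subsection{Dropping Interference}
Take $p=q>\max\{\Lambda,N+M\}$ and $u_n=\prod_{\ell}(n-f_\ell)$. Choose $\kappa_1,\kappa_2\leq H$ with $\kappa_1+\kappa_2=\min\{2H,N\}$. Then $\cK_i$ consists of evaluations of polynomials of degree less than $N-2B$ that vanish at every $f_\ell$. Hence, any representative of a received coset is within Hamming distance $B$ of a Reed-Solomon codeword whose polynomial agrees with the corresponding coordinate of $c$ at every $f_\ell$. The code has distance $2B+1$, so the user recovers $W_\theta$ by \eqref{cprop}. The rate is
\begin{align}\label{linrate}
\frac{2M}{2N-\kappa_1-\kappa_2}=\frac{M}{\max\{N/2,\ N-H\}}.
\end{align}
For a fixed query, $a_n\bmod q$ is linear in $S_n$. Thus, this is a group scheme, and the lower bound in Theorem~\ref{thm_group} follows.

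\subsection{Dropping Parity Checks}
To see the idea, suppose that three servers should all hold the same vector $w$, and that one of them is Byzantine. Suppose the user learns $(a_1,a_2,a_3)$ only up to a shift $(h,2h,3h)$, but also learns the three norms. If a shift preserves the norms, then the two honest servers $n,n'$ give three collinear points $w$, $w+nh$, $w+n'h$ on one sphere. This forces $h=0$. Thus, two linear combinations and three short tags are enough. The next lemma extends this to $b$ dimensions. Define
\begin{align}
g(x)=\sum_{i=1}^{b}\frac{1}{x+i}.
\end{align}

\begin{lemma}\label{rigid}
Let $c$ and $h$ be polynomials with coefficients in $\mathbb{R}^m$, with $\deg c<N-2B$ and $\deg h<b$. Let $\cG\subseteq[N]$ have size $N-B$. If
\begin{align}\label{samenorm}
\|c(n)+g(n)h(n)\|=\|c(n)\|,\quad n\in\cG,
\end{align}
then $h=0$.
\end{lemma}

\begin{Proof}
Squaring \eqref{samenorm} and dividing by $g(n)>0$ shows that
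\begin{align}
\varphi(x)=2\langle c(x),h(x)\rangle+g(x)\|h(x)\|^2
\end{align}
vanishes on $\cG$. Dividing $\|h(x)\|^2$ by each $x+i$ gives
\begin{align}
\varphi(x)=\varphi_0(x)+\sum_{i=1}^b\frac{\|h(-i)\|^2}{x+i},
\end{align}
where $\varphi_0$ is a polynomial of degree at most $\max\{N-2B+b-2,\,2b-3\}$. Since $b\leq B$ and $2b\leq N-B+1$, this degree is at most $|\cG|-2$. Thus, $\partial_{\cG}\varphi_0=0$. The partial fraction expansion of $\prod_{n\in\cG}(z-n)^{-1}$ at $z=-i$ gives $\partial_{\cG}\frac{1}{x+i}=(-1)^{|\cG|-1}\prod_{n\in\cG}(n+i)^{-1}$. Therefore,
\begin{align}
0=(-1)^{|\cG|-1}\partial_{\cG}\varphi=\sum_{i=1}^b\frac{\|h(-i)\|^2}{\prod_{n\in\cG}(n+i)}.
\end{align}
All denominators are positive. Hence, $h$ has $b$ roots, and $h=0$.
\end{Proof}

Now, let $u_1,\ldots,u_N$ be positive integers proportional to $g(1),\ldots,g(N)$. Let $P$ be an integer matrix whose real kernel is spanned by the vectors $(u_nn^j)_{n\in[N]}$, $0\leq j<b$. Fix an integer $\Gamma'$ that exceeds $N$, every $u_n$, and $2\Gamma\max_i\sum_n|P_{in}|$. Choose a prime $p$ with $\Gamma'q<p\leq2\Gamma'q$, and use Lemma~\ref{box} with these $u_n$ and $\kappa_1=\kappa_2=b$.

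In addition, each server has a register of dimension $m\Gamma^2q^2+1$ in the state $\ket0$, which its encoder shifts by $\|a_n\|^2$. The encoder is unitary. Note that a black-box server can change $a_n$, but its tag is always the squared norm of the vector that it encodes.

To prove decodability, consider two executions, each with at most $B$ Byzantine servers, that give the user the same cosets and tags. Let $a$ and $a'$ be the $N\times m$ integer matrices with rows $a_n$ and $a'_n$. Since the cosets agree, $P(a'-a)\equiv0\pmod p$. The entries of $P(a'-a)$ are smaller than $p$ in absolute value, so $P(a'-a)=0$. Hence,
\begin{align}
a'_n=a_n+g(n)h(n),\quad n\in[N],
\end{align}
for some $h$ with coefficients in $\mathbb{R}^m$ and $\deg h<b$. Let $\cG$ consist of $N-B$ servers that are honest in the first execution. Since the tags agree, \eqref{samenorm} holds, and Lemma~\ref{rigid} gives $a=a'$. At least $N-2B$ servers are honest in both executions. By \eqref{cprop}, the two executions have the same $c$, and thus the same $W_\theta$.

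The rate of this scheme is
\begin{align}
\frac{Mm}{m(N-b)\log_q p+N\log_q(m\Gamma^2q^2+1)}.
\end{align}
Letting $q\to\infty$ and then $m\to\infty$ gives $M/(N-b)$. Since $N-b>N/2$, this and \eqref{linrate} prove Theorem~\ref{thm_ach}.

\section{Converse Proofs}
Replacing $\rho$ by a pure state $\Psi$ in its support preserves zero error. Thus, we assume that the shared state is pure. Black-box servers will only falsify their storage, so the bounds for them also hold for outdated storage. We use the standard entropy inequalities \cite{nielsen-chuang}.

For $\cJ\subseteq[N]$, suppose that only the servers in $\cJ$ run their encoders. The resulting system is $Y_{\cJ}=\cA_{\cJ}\cA^0_{\cJ^c}$. For fixed queries and storage values $s$, we write $\cE^s_{\cJ}$ for the product of these encoders, and $\rho_{\cJ}(s)=\cE_{\cJ}^s(\Psi)$ for the state of $Y_{\cJ}$.

\begin{lemma}\label{singleton}
Fix $\theta$ and the queries, and let $|\cJ|=N-2B$. There is a projective measurement $\{P_w\}$ that recovers $W_\theta$ from $\rho_{\cJ}(S_{[N]})$ with certainty.
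\end{lemma}

\begin{Proof}
Let $s,s'$ be realizations of the storage with different values of $W_\theta$. Split $\cJ^c$ into sets $\cB,\cB'$ of size $B$. Apply the same channel $\cE^{s'}_{\cB}\otimes\cE^{s}_{\cB'}$ to $\rho_{\cJ}(s)$ and $\rho_{\cJ}(s')$. The first output is an execution with true storage $s$ and Byzantine set $\cB$. The second has true storage $s'$ and Byzantine set $\cB'$. The outputs are perfectly distinguishable, so the inputs have orthogonal supports.
\end{Proof}

\begin{lemma}\label{leak}
Let $\eta_k(\cH)=I(W_k;Y_{\cH}\mid W_{[k-1]},Q^{[k]}_{[N]})$. For some $k$, the average $\eta$ of $\eta_k(\cH)$ over $|\cH|=H$ satisfies $\eta\leq \frac{2TD}{NK}$.
\end{lemma}

\begin{Proof}
Split $\cH$ into sets $\cX,\cT$ of sizes $X,T$. Given the queries, $Y_{\cH}$ is produced from $Y_{\cT}S_{\cX}$ by a channel. Moreover, the joint state of $W_{[K]}Y_{\cT}S_{\cX}$ depends on the queries only through $Q_{\cT}$, whose distribution does not depend on $k$. The chain rule gives
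\begin{align}
\sum_k\eta_k(\cH)&\leq I(W_{[K]};\cA_{\cT}\cA^0_{\cT^c}S_{\cX}\mid Q_{\cT})\\
&=I(W_{[K]};\cA_{\cT}\mid\cA^0_{\cT^c}S_{\cX}Q_{\cT})\leq2d(\cT).
\end{align}
The equality holds by \eqref{security} and because the marginal state of $\cA^0_{\cT^c}$ is fixed. Averaging over $\cX$ and $\cT$ proves the lemma.
\end{Proof}

We fix this $k$ and let $\theta=k$. Let $(\cH,\cM,\cF)$ be a uniformly random partition of $[N]$ into sets of sizes $H$, $M$ and $2B$. Lemma~\ref{singleton} gives, conditionally on $W_{[k-1]}$ and the queries,
\begin{align}
L=I(W_k;Y_{\cH\cup\cM})\leq I(W_k;\cA_{\cH}\cA^0_{\cF})+2d(\cM).
\end{align}
The first term on the right is at most $\eta_k(\cH)$. Thus, for every scheme,
\begin{align}\label{dense}
L\leq \frac{2M}{N}D+\eta.
\end{align}

\subsection{Sub-Unital Encoders}
Fix the queries. Let $\mathcal U_n$ be the linear span of the Kraus operators of server $n$, over all its storage values. Define
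\begin{align}
\cV_{\cJ}=\Big(\bigotimes_{n\in\cJ}\mathcal U_n\Big)\ket\Psi,\qquad r(\cJ)=\log\dim\cV_{\cJ}.
\end{align}
Equivalently, $\cV_{\cJ}$ is the sum of the supports of $\rho_{\cJ}(s)$ as each server in $\cJ$ ranges separately over its storage values. Let $B_0=\min\{B,M\}$. The first lemma is a packing bound.

\begin{lemma}\label{packing}
For a sub-unital scheme and $|\cB|\leq B$, we have $r(\cB)\leq D-L$.
\end{lemma}

\begin{Proof}
Let the servers in $\cB$ use independent uniform storage values. The resulting state of $Y_{\cB}$ has support $\cV_{\cB}$. Let $\Pi$ project onto $\cV_{\cB}$, and let $\cE$ be the channel applied by the other servers on some realization of the true storage. The received state has the same support as $\cE(\Pi)$. Since $\cE(\Pi)\leq I$ and $\tr\cE(\Pi)=\dim\cV_{\cB}$, its rank is at least $\dim\cV_{\cB}$. The $q^L$ values of $W_k$ give mutually orthogonal received states.
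\end{Proof}

The second lemma adapts a lexicographic argument for sumsets \cite{gmr}.

\begin{lemma}\label{shearer}
The average of $r(\cB)$ over $\cB\subseteq\cM$ with $|\cB|=B_0$ is at least $\frac{B_0}{M}r(\cM)$.
\end{lemma}

\begin{Proof}
Fix an ordered basis $U_{n,1},U_{n,2},\ldots$ of each $\mathcal U_n$. Call a tuple $i=(i_n)_{n\in\cJ}$ \emph{standard} if $\bigotimes_nU_{n,i_n}\ket\Psi$ is not in the span of the corresponding vectors for lexicographically smaller tuples. There are exactly $\dim\cV_{\cJ}$ standard tuples.

If $i$ is standard for $\cM$, then its restriction $i_{\cB}$ is standard for $\cB$. Indeed, applying $\bigotimes_{n\in\cM\setminus\cB}U_{n,i_n}$ to a relation for $i_{\cB}$ would express the vector of $i$ through those of smaller tuples. Now, draw a uniform standard tuple for $\cM$. Its entropy is $r(\cM)$, and its restriction to $\cB$ has entropy at most $r(\cB)$. Han's inequality \cite{cover} states that the average entropy per coordinate of $j$-element subsets is non-increasing in $j$. The claim follows.
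\end{Proof}

The third lemma connects dimensions with entropies.

\begin{lemma}\label{bridge}
For fixed queries and fixed $W_{[k-1]}$, we have $S(W_k\mid Y_{\cH})\leq r(\cM)$.
\end{lemma}

\begin{Proof}
We use natural logarithms in this proof. Let $\Delta=\dim\cV_{\cM}$. As in \cite{kw}, choose a mixture $\bar\cE$ of the channels $\cE^s_{\cM}$ that maximizes the determinant of $\bar\cE(\Psi)$ on $\cV_{\cM}$. The maximum is positive. First-order optimality gives $\tr[\bar\cE(\Psi)^{-1}\cE^s_{\cM}(\Psi)]\leq\Delta$ for all $s$. Hence,
\begin{align}\label{dominate}
\cE^s_{\cM}(\Psi)\leq\Delta\,\bar\cE(\Psi).
\end{align}
Every vector in $\cV_{\cH}$ has the form $O\ket\Psi$, where $O$ acts only on the systems in $\cH$. Conjugating by $O$ shows that \eqref{dominate} holds with any such vector in place of $\Psi$.

Let $\{P_w\}$ be the measurement of Lemma~\ref{singleton} for $\cH\cup\cM$. Let $F^s_w$ and $F_w$ be the compressions to $\cV_{\cH}$ of $(\cE^s_{\cM})^\dagger(P_w)$ and $\bar\cE^\dagger(P_w)$. On $\cV_{\cH}$, we have
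\begin{align}
0\leq F_w^s\leq I,\qquad F^s_w\leq\Delta F_w,\qquad\sum_wF_w=I.
\end{align}
Let $s$ be a realization of the storage with $W_k=w$. Then $\tr[\rho_{\cH}(s)F_w^s]=1$, so $F^s_w$ is the identity on the support of $\rho_{\cH}(s)$. By operator monotonicity of the logarithm, for $\epsilon>0$,
\begin{align}\label{logF}
\tr[\rho_{\cH}(s)\ln(F_w+\epsilon I)]\geq\ln(\Delta^{-1}+\epsilon)\geq-\ln\Delta.
\end{align}

Let $\tau$ be the joint state of $W_kY_{\cH}$, and let $\tau_Y$ be its marginal on $\cV_{\cH}$. Define $G_1=\sum_w\ket w\bra w\otimes\ln(F_w+\epsilon I)$ and $G_2=I\otimes\ln(\tau_Y+\epsilon I)$. The Gibbs variational principle and the Golden-Thompson inequality \cite{carlen} give, in turn,
\begin{align}
S(\tau)+\tr[\tau(G_1+G_2)]\leq\ln\tr e^{G_1+G_2}\leq\ln\tr[e^{G_1}e^{G_2}].
\end{align}
By \eqref{logF}, the left side is at least $S(\tau)-S(\tau_Y)-\ln\Delta$. The right side tends to zero as $\epsilon\to0$, since $\sum_wF_w=I$.
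\end{Proof}

We average over the queries, $W_{[k-1]}$ and the partition. Lemmas~\ref{bridge}, \ref{shearer} and \ref{packing} give
\begin{align}
L-\eta\leq\mathbb{E}\,r(\cM)\leq\frac{M}{B_0}(D-L).
\end{align}
Thus, $L\leq\frac{M}{M+B_0}D+\eta$. With \eqref{dense} and Lemma~\ref{leak}, this proves \eqref{conv}.

\subsection{Group Encoders}
Fix the queries and $W_{[k-1]}$. Let the channel $\mathsf T_{\cJ}$ apply an independent uniform group element at each server in $\cJ$. This channel absorbs the encoders of these servers. Define
\begin{align}
t(\cJ)=S(\mathsf T_{\cJ}\Psi),\qquad\chi_{\cJ}(\sigma)=S(\mathsf T_{\cJ}\sigma)-S(\sigma).
\end{align}
Since $\mathsf T_{\cJ}\sigma$ is invariant under the group, $\chi_{\cJ}(\sigma)$ is the relative entropy of $\sigma$ with respect to $\mathsf T_{\cJ}\sigma$. Hence, it is non-negative, convex in $\sigma$, and non-increasing under channels that act outside $\cJ$. In particular, $t(\cJ\cup\{n\})-t(\cJ)=\chi_{\{n\}}(\mathsf T_{\cJ}\Psi)$ does not increase as $\cJ$ grows. Thus, the average $t_j$ of $t(\cJ)$ over $|\cJ|=j$ and over the queries is concave in $j$, with $t_0=0$.

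Let $\sigma_s=\mathsf T_{\cF}\rho_{\cH\cup\cM}(s)$. We claim that $\sigma_s\perp\sigma_{s'}$ when $s,s'$ have different values of $W_k$. Let $\psi,\psi'$ be the pure states $\rho_{\cH\cup\cM}(s),\rho_{\cH\cup\cM}(s')$. Split $\cF$ into $\cB,\cB'$ of size $B$, and write $U^s_{\cJ}$ for the honest unitaries. For all group elements $V_{\cB}$ and $V_{\cB'}$, zero error gives
\begin{align}
\bra{\psi}\,V_{\cB}^\dagger U^{s'}_{\cB}\otimes (U^{s}_{\cB'})^\dagger V_{\cB'}\,\ket{\psi'}=0.
\end{align}
Up to phases, the operator here ranges over the whole group on $\cF$. This proves the claim.

Let $\sigma^w$ be the average of $\sigma_s$ given $W_k=w$, and let $\bar\sigma$ be the overall average. By the claim, $L=S(\bar\sigma)-\mathbb{E}S(\sigma^w)$. Since $S(\sigma_s)=t(\cF)$, concavity of entropy gives $L\leq D-t(\cF)$. In addition,
\begin{align}
L\leq \big[S(\mathsf T_{\cM}\bar\sigma)-\mathbb{E}S(\mathsf T_{\cM}\sigma^w)\big]+\mathbb{E}\chi_{\cM}(\sigma^w).
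\end{align}
The bracket is the information about $W_k$ in $\mathsf T_{\cM\cup\cF}\rho_{\cH}(S_{[N]})$, so its average is at most $\eta$. By convexity, the last term is at most $\mathbb{E}\chi_{\cM}(\sigma_s)=t(\cF\cup\cM)-t(\cF)$. Averaging, we obtain
\begin{align}
L-\eta\leq t_{2B+M}-t_{2B}\leq\frac{M}{2B}\,t_{2B}\leq\frac{M}{2B}(D-L).
\end{align}
Thus, $L\leq\frac{M}{N-H}D+\eta$. With \eqref{dense} and Lemma~\ref{leak}, this completes the proof of Theorem~\ref{thm_group}.

\subsection{Arbitrary Encoders}
Let $N\geq3B$ and $\delta=D-L$, and fix the queries. Let $V=(W_{[K]},S_{[N]})$, and define
\begin{align}
\iota(\cJ)=I(V;Y_{\cJ}),\qquad\mu(\cJ)=S(\cA_{\cJ}\mid V).
\end{align}
Let $\iota_j$ and $\mu_j$ be their averages over $|\cJ|=j$. Then $\iota_0=0$ and $\mu_1\leq D/N$. Lemma~\ref{singleton} gives $\iota_{N-2B}\geq L$. Weak monotonicity states that $S(AB)+S(AC)\geq S(B)+S(C)$. Applied to disjoint sets of sizes $j-i$, $i$ and $i$, it gives
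\begin{align}\label{wm}
\mu_i\leq\mu_j,\quad\text{if } i\leq j\text{ and } i+j\leq N.
\end{align}

Let $(\cB,\cC,\cR)$ be a partition of $[N]$ with $|\cB|=B$. Let the servers in $\cB$ encode $V$, and let the others encode an independent copy $V'$ into answers $\cA'_n$. This is an execution with true data $V'$, so $S(\cA_{\cB}\cA'_{\cC}\cA'_{\cR}\mid V')\leq\delta$. Data processing and the Araki-Lieb inequality give
\begin{align}\label{window}
S(\cA_{\cB}\mid\cA^0_{\cC})\leq S(\cA_{\cB}\mid\cA'_{\cC}V')\leq\delta+\mu(\cR)-\mu(\cC).
\end{align}
Next, let $\cI\subseteq\cB\subseteq\cJ$. The chain rule gives
\begin{align}
\iota(\cJ)&\leq\iota(\cJ\setminus\cI)+I(V;\cA_{\cI}\mid\cA_{\cJ\setminus\cI}\cA^0_{\cJ^c})\\
&\leq\iota(\cJ\setminus\cI)+S(\cA_{\cI}\mid\cA_{\cB\setminus\cI}\cA^0_{\cJ^c})+\mu(\cI),\label{step}
\end{align}
where we used strong subadditivity and $-S(A\mid B)\leq S(A)$. Taking $\cI=\cB=\cJ$ and using \eqref{window} and \eqref{wm}, we get $\iota_B\leq\delta-\mu_{N-B}+\mu_B\leq\delta$.

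Now, take $\cI=\{n\}$. The middle terms of \eqref{step}, summed over $n\in\cB$, are at most $S(\cA_{\cB}\mid\cA^0_{\cJ^c})$ by strong subadditivity. Hence, for $j>B$,
\begin{align}
\iota_j\leq\iota_{j-1}+\frac{\delta+\mu_{j-B}-\mu_{N-j}}{B}+\frac DN.
\end{align}
We sum over $B<j\leq N-2B$. The added $\mu$ terms have indices in $[1,N-3B]$, and the subtracted ones have indices in $[2B,N-B-1]$. The map $i\mapsto N-B-i$ exchanges these ranges. After the common indices cancel, each remaining added index $i$ satisfies $i<2B\leq N-B-i$. By \eqref{wm}, the $\mu$ terms contribute at most zero. Therefore,
\begin{align}
D-\delta=L\leq\frac{N-2B}{B}\,\delta+\frac{N-3B}{N}\,D,
\end{align}
which rearranges to \eqref{conv_all}. This completes the proof of Theorem~\ref{thm_conv}.

\subsection{Separable States and Fully Quantum Servers}
It remains to record a standard Singleton-type bound.

\begin{lemma}\label{baseline}
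Both $C_{\rm sep}$ and $C_{\rm Q}$ lie between $M/N$ and $1-2B/N$.
\end{lemma}

\begin{Proof}
The classical scheme of \cite{jafar_byzantine}, sent in the computational basis, achieves $M/N$ in both cases. For the upper bound, it suffices to show that $L\leq d(\cJ)$ whenever $|\cJ|=N-2B$, and to average over $\cJ$.

If $\rho$ is fully separable, we may take $\Psi$ to be a product state. Then $\cA^0_{\cJ^c}$ is a fixed tensor factor of $\rho_{\cJ}(s)$. By Lemma~\ref{singleton}, $\cA_{\cJ}$ determines $W_\theta$.

For fully quantum servers, we argue as in \cite{kl}. Let $\psi,\psi'$ lie in the supports of honest received states with different values of $W_\theta$. Split $\cJ^c$ into $\cB,\cB'$ of size $B$. Zero error gives $\bra\psi U_{\cB}^\dagger\otimes U_{\cB'}\ket{\psi'}=0$ for all products $U_{\cB},U_{\cB'}$ of local unitaries. These span all operators on $\cA_{\cJ^c}$. Thus, the marginals of $\psi$ and $\psi'$ on $\cA_{\cJ}$ are orthogonal.
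\end{Proof}

In the limit of Corollary~\ref{cor}, we have $M/N\to1-2\beta$, $b/N\to\beta$, $B_0/N\to\beta$ and $\frac{2T}{NK}\to0$. The limit of $C_{\rm su}$ follows from \eqref{ach} and \eqref{conv}. The other three limits follow from Theorem~\ref{thm_group} and Lemma~\ref{baseline}. For $\beta=1/3$, we apply \eqref{conv_all} with $\min\{B,\lfloor N/3\rfloor\}$ Byzantine servers. The bound tends to $1/2$, and $C\geq C_{\rm su}$. This proves Corollary~\ref{cor}.

\end{document}
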